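\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Proposition]{proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dt}{\Delta t}

\title{Convergence of Discrete-Time Admission Control\\
for Multiclass Queues via Policy Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the admission control problem of Rigter et al.\ (2022), in which
priced tasks of several classes arrive at time-varying rates to a pool of servers
with no waiting room. Their main theorem states that the optimal values and
critical prices of a discrete-time model converge to those of the
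continuous-time problem. We give a short proof based on one coupling. Each model
can imitate any policy for the other, starting tasks at most one time step later
and finishing them at the same instant. The error is therefore at most the
expected price of the few tasks that the imitator skips. The proof needs no
optimality equation or regularity estimate for the continuous-time problem.
Moreover, it gives an explicit bound that is linear in the time step and
independent of the number of servers.
\end{abstract}

\section{Introduction}
A team that receives more work than it can handle must decide, as each task
arrives, whether the task is worth occupying a server. \citet{rigter2022} study
this question for the manual review of suspicious financial transactions. Each
task has a \emph{price}, earned if it is completed before a deadline, and a
\emph{class}, which determines its arrival rate, service rate and price
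distribution. They discretise time and solve the resulting Markov decision
process (MDP), obtaining a \emph{critical price} above which a task should be
accepted. Their main theorem (their Proposition~4) says that this solution
converges to the continuous-time optimum as the time step shrinks.

Their proof, like the general theory of time discretisation, compares two value
functions over one step and propagates the error backwards from the horizon.
This requires control of how the unknown continuous-time solution varies within
a step.

In contrast, we compare the tasks that two policies complete, using two facts.
A feasible schedule remains feasible if tasks are deleted, or are started later
with their completion times unchanged. Also, an exponential service that is
still running is as good as new, so it can be handed from one queue to another.

Our contributions are: 1) a short, self-contained proof of the convergence
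theorem, and 2) an explicit first-order error bound for both values and critical
prices, uniform over states and decision epochs, which comes at no extra cost.

\section{Related Work}
Time discretisation of controlled Markov processes is a classical subject.
\citet{hordijk1984} prove weak convergence of the discretised processes under
fixed policies. \citet{vandijk1996} approximate finite-horizon optimal values by
checking smoothness of the continuous-time solution, consistency of the discrete
generators and stability of the recursion, and apply this to a controlled queue.
Per-step error estimates also underlie algorithms for time-bounded reachability
\citep{neuhausser2010,fearnley2011}. To take this route here, one would solve
the continuous-time optimality equation, verify that its solution is the optimal
value \citep[cf.][]{wei2014}, and then check the three conditions. Our proof
omits all of these steps, but is specific to admission control.

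Letting one queue copy the decisions of another is a standard sample path
technique, surveyed by \citet{liu1995}. Recently, \citet{akchen2026} ran
policies on a virtual copy of a discrete-time queueing system to bound the loss
from rounding its parameters. We borrow this general device, along with the
textbook maximal coupling \citep{lindvall1992}. What we add is the observation
that pairing each decision epoch with the interval \emph{before} it, or the
interval \emph{after} it, lets either of the two time models copy the other.

The closest work is the original proof of \citet{rigter2022}, which is the only
proof of this theorem that we know of. It conditions on the number of arrivals
in a step, estimates three perturbation terms, bounds the time derivative of the
critical price, and ends with an induction and a limit computation. It also uses
a one-sided comparison of the two values that can fail
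(Remark~\ref{rem:sign}). Our proof a) differentiates nothing, b) propagates no
error between epochs, and c) obtains the upper and lower bounds from the same
argument. It uses none of the results of that paper.

\section{Problem Formulation}
\begin{problem}[Continuous-time formulation]\label{prob:ct}
There are $N_{serv}$ identical servers and a finite set $K$ of classes. Tasks of
class $k$ arrive on $[0,t_H]$ as a Poisson process whose rate $\Lambda_k(t)$ is
Lipschitz with constant $C_k$. Each has a nonnegative price with distribution
$F_k$ and an exponential service time with rate $\mu_k>0$. Arrival processes,
prices and service times are all independent. An arriving task reveals its class
and price, and is at once either rejected or placed on a free server until it
completes. The aim is to maximise the expected \emph{revenue}, which is the
total price of the accepted tasks that complete by $t_H$.
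\end{problem}

A \emph{policy} bases each decision on the arrivals and completions observed so
far and on an independent random \emph{seed}. The seed does not raise the
optimal value, as one sees by conditioning on it. Prices are taken to have
finite means. This is needed for the values to be finite, and is used implicitly
by \citet{rigter2022}. We write $\Lambda=\sum_k\Lambda_k$ and
\[
\lambda=\sup_t\Lambda(t),\qquad \mu=\max_k\mu_k,\qquad
C=\sum_k C_k,\qquad m=\max_k\int p\,\mathrm{d}F_k(p).
\]

Let $\n=(n_k)_{k\in K}$ count the tasks in service, and let $\e_k$ be the $k$th
unit vector. Let $\overline{Q}(\n,t)$ be the supremum over policies of the
expected revenue from tasks arriving after $t$, starting from $\n$ at time $t$.
A \emph{state} $\x=(\n,k,p)$ also records the class and price of a task awaiting
a decision, with $k=\bot$ if there is none. If accepted, that task completes in
time with probability $g_k(t)=1-e^{-\mu_k(t_H-t)}$. The optimal value is
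therefore
\begin{equation}\label{eq:V}
\overline{V}(\x,t)=
\begin{cases}
\max\{\overline{Q}(\n,t),\ p\,g_k(t)+\overline{Q}(\n+\e_k,t)\}
  &\text{if $k\neq\bot$ and a server is free,}\\
\overline{Q}(\n,t)&\text{otherwise.}
\end{cases}
\end{equation}
The \emph{critical price} is the price at which the two options tie:
\begin{equation}\label{eq:p}
\overline{p}_{cr}(\n,k,t)
=\frac{\overline{Q}(\n,t)-\overline{Q}(\n+\e_k,t)}{g_k(t)}.
\end{equation}
It is set to $0$ if $k=\bot$ or $t=t_H$. When all servers are busy there is no
choice to make, and no critical price.

\section{Discrete-Time Solution}
We first recall the hybrid MDP (HMDP) of \citet{rigter2022}, which they call the
Stochastic Task Admission HMDP (STA-HMDP). We then state the convergence theorem.

\subsection{HMDP Formulation}
The decision epochs are $t_j=j\dt$ for $0\le j\le H$, where $\dt=t_H/H$. At each
epoch $t_j$ with $j\ge1$, independently of the past, at most one task is
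\emph{offered}. A task of class $k$ is offered with probability
\begin{equation}\label{eq:a}
a_{jk}=\frac{\Lambda_k(t_{j-1})}{\Lambda(t_{j-1})}
       \big(1-e^{-\Lambda(t_{j-1})\dt}\big)
      =\int_0^{\dt}\Lambda_k(t_{j-1})\,e^{-\Lambda(t_{j-1})u}\,\mathrm{d}u,
\end{equation}
read as $0$ if $\Lambda(t_{j-1})=0$, and its price $p$ has distribution $F_k$.
Accepting it requires a free server, earns $p\,g_k(t_j)$, and changes $\n$ to
$\n+\e_k$. Each class $k$ task in service survives to the next epoch
independently with probability $e^{-\mu_k\dt}$. Let $Q(\n,t_i)$ be the optimal
$Q$-value of rejecting at $t_i$. The optimal value $V$ and the critical price
$p_{cr}$ are given by Eq.~\ref{eq:V} and~\ref{eq:p} with $Q$ in place of
$\overline{Q}$.

The STA-HMDP describes the queue of Problem~\ref{prob:ct} with the offers as its
arrivals. Indeed, by memorylessness, its rewards and transitions are the
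expected revenues and transitions of that queue, conditional on all that a
policy knows at an epoch. So, by the usual backward induction, $Q(\n,t_i)$ is
the optimal expected revenue of that queue from the offers after $t_i$. We call
it the \emph{discrete queue}, and call the original the \emph{continuous queue}.
They differ only in their arrivals.

\subsection{STA-HMDP Approximation Error}
The following statement contains Proposition~4 of \citet{rigter2022}, which
asserts that the two left-hand sides tend to zero. The full proof is in the
appendix.

\begin{restatable}{proposition}{mainprop}\label{prop:main}
Let $c=m(\lambda^2+\lambda\mu+2C)$. For every time step $\dt$, epoch $t_i$ and
state $\x$, and every pair $(\n,k)$ that has a critical price,
\begin{align*}
\big|\overline{V}(\x,t_i)-V(\x,t_i)\big|&\le c\,(t_H-t_i)\,\dt,\\
\big|\overline{p}_{cr}(\n,k,t_i)-p_{cr}(\n,k,t_i)\big|
 &\le 2c\,\big(t_H-t_i+\max\nolimits_{k'}\mu_{k'}^{-1}\big)\,\dt.
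\end{align*}
In particular, both errors tend to zero uniformly as $\dt\to0^+$.
\end{restatable}

The three terms of $c$ are the three reasons for which an imitator skips a task:
two tasks arrive in one step, a service is shorter than one step, or the arrival
rates drift.

\begin{remark}[The error can have either sign]\label{rem:sign}
The original proof asserts that $Q\le\overline{Q}$. This holds at $t_{H-1}$,
where $Q=0$, but not in general. Take one class, with $m=\mu=1$ and
$\Lambda(t)=(t_H-t)^3$. Then
\[
Q(0,t_{H-2})=(1-e^{-8\dt^4})(1-e^{-\dt})\sim8\,\dt^5,
\qquad
\overline{Q}(0,t_{H-2})\le\int_0^{2\dt}u^3\cdot u\,\mathrm{d}u=6.4\,\dt^5.
\]
A bound in each direction is therefore needed.
\end{remark}

\section{Conclusion}
We have shown that the discretisation error in this admission control problem
can be bounded by counting the tasks lost when one queue imitates the other. The
argument depends on exponential service times and on the freedom to reject any
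task. Extending it to other service distributions is left for future work.

\appendix
\section{Proof of Proposition~\ref{prop:main}}
\mainprop*

\noindent\emph{Proof.} Fix $\n$ and $t_i$. The main claim is that
\begin{equation}\label{eq:Q}
\big|\overline{Q}(\n,t_i)-Q(\n,t_i)\big|\le c\,(t_H-t_i)\,\dt.
\end{equation}
Start both queues from $\n$ at time $t_i$, with the same completion times for
the initial tasks. One queue will be the \emph{leader} and the other the
\emph{follower}. Split their arrivals into independent \emph{blocks}. Block $j$
of the discrete queue is the offer at $t_j$, if any. Block $j$ of the continuous
queue consists of the arrivals in an interval $I_j$, where
\begin{center}
\begin{tabular}{lll}
$I_j=(t_{j-1},t_j]$ & for $i<j\le H$, & if the continuous queue leads;\\
$I_j=(t_j,t_{j+1}]$ & for $i<j<H$,    & if the discrete queue leads.
\end{tabular}
\end{center}
In the second case we ignore the leader's offer at $t_H$, which earns nothing,
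and the follower rejects all arrivals in $(t_i,t_{i+1}]$. In both cases, any
task in the follower's block $j$ arrives between $0$ and $\dt$ after any task in
the leader's block $j$.

Fix any policy for the leader. We construct a policy for the follower whose
expected revenue is smaller by at most $c\,\dt^2$ per block. There are at most
$(t_H-t_i)/\dt$ blocks, so the two choices of leader together give
Eq.~\ref{eq:Q}.

\subsection*{Simulating the Leader}
The \emph{label} of a block is the class of its first task, or $\bot$ if it is
empty. Block $j$ has label $k\in K$ with probability $a_{jk}$ in the discrete
queue, and with probability
\begin{equation}\label{eq:b}
b_{jk}=\int_{I_j}\Lambda_k(s)\,
       \Pr(\text{no arrival in $I_j$ before $s$})\,\mathrm{d}s
\end{equation}
in the continuous queue. Couple the two labels by placing their common mass on
the diagonal, so that both equal $k$ with probability $\min(a_{jk},b_{jk})$.
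When both labels are the same class, call the two first tasks \emph{twins}.

The follower uses its seed to generate the leader's block $j$ as soon as it
knows its own label. It draws the leader's label from the coupling, given its
own. It then draws the leader's whole block, including prices and service times,
from its conditional law given the label drawn. If there are twins, let
$d\in[0,\dt]$ be the delay between them, $S'$ the service time just drawn for
the leader's twin, and $S$ the (unobserved) service time of the follower's twin.
We make two changes to the leader's twin:
\begin{center}
\emph{it takes the price of the follower's twin, and if $S'>d$ its service time
becomes $d+S$.}
\end{center}
Condition on all arrival times and classes in both queues. The first change
replaces one independent $F_k$ sample by another. The second replaces the
residual time $S'-d$, which is exponential with rate $\mu_k$ given $S'>d$, by an
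independent variable with the same law. Hence the leader's tasks have the
correct joint law, and its policy earns its usual expected revenue.

\subsection*{The Follower's Policy}
\begin{center}
\emph{Accept a task exactly when it has a twin that the leader accepted, and
$S'>d$.}
\end{center}
Such twins complete at the same instant, and the follower's twin starts no
earlier than the leader's. So the follower never has more tasks in service than
the leader, and it has a free server whenever the rule requires one.

The rule also uses only available information. The leader's decision on a twin
depends on the leader's seed, which the follower supplies, on blocks already
generated, and on completions up to that twin's arrival, which is not in the
future. By induction over the blocks, each earlier task served by the leader
either has a service time drawn from the seed, or completes together with a task
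served by the follower. The follower therefore knows all these completions, and
can compute the leader's decision.

\subsection*{Counting the Skipped Tasks}
The follower earns every price that the leader earns, except possibly for leader
tasks that have no twin or have service time at most $\dt$. We count all such
tasks in block $j$, whether or not the leader accepts them.

Put $\ell_k=\Lambda_k(t_{j-1})\dt$ and $r_k=\int_{I_j}\Lambda_k(s)\,\mathrm{d}s$.
Both $\sum_k\ell_k$ and $\sum_k r_k$ are at most $\lambda\dt$. Since $I_j$ lies
within $2\dt$ of $t_{j-1}$, we have $|\ell_k-r_k|\le2C_k\dt^2$. By
Eq.~\ref{eq:a} and~\ref{eq:b},
\[
e^{-\lambda\dt}\ell_k\le a_{jk}\le\ell_k,
\qquad e^{-\lambda\dt}r_k\le b_{jk}.
\]
The expected number of class $k$ tasks in the leader's block is $a_{jk}$ or
$r_k$, and the expected number with a twin is $\min(a_{jk},b_{jk})$. So the
expected number of its tasks with no twin is at most
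\[
\sum_k\big[\max(\ell_k,r_k)-e^{-\lambda\dt}\min(\ell_k,r_k)\big]
\le\sum_k\big[\,|\ell_k-r_k|+\lambda\dt\,\ell_k\big]
\le(2C+\lambda^2)\,\dt^2.
\]
The expected number with service time at most $\dt$ is at most
$\lambda\dt\cdot\mu\dt$. Whether a task is counted depends only on arrival
times, classes and service times, and given these its price has mean at most
$m$. The expected loss per block is thus at most
$m(2C+\lambda^2+\lambda\mu)\dt^2=c\,\dt^2$, which proves Eq.~\ref{eq:Q}.

\subsection*{Values and Critical Prices}
The bound on the values follows from Eq.~\ref{eq:V} and~\ref{eq:Q}, because a
maximum changes by no more than the largest change in its entries. Both critical
prices are $0$ if $k=\bot$ or $t_i=t_H$. Otherwise, Eq.~\ref{eq:p}
and~\ref{eq:Q} give
\[
\big|\overline{p}_{cr}(\n,k,t_i)-p_{cr}(\n,k,t_i)\big|
\le\frac{2c\,(t_H-t_i)\,\dt}{1-e^{-\mu_k(t_H-t_i)}}
\le2c\,\big(t_H-t_i+\mu_k^{-1}\big)\,\dt,
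\]
since $y/(1-e^{-y})=y+y/(e^y-1)\le y+1$ for $y>0$. \qed

\end{document}
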